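# Lower bound for the estimation accuracy of reshaped, averaged and penalized spectral algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Theorem 1 and the proof

We observe an order-$m$, dimension-$d$ tensor $\mathcal Y=\Theta+\mathcal E$, where $\mathcal E$ has i.i.d. $N(0,1)$ entries. The signal belongs to the permuted smooth class $\mathcal P$, that is,
$$\Theta_\omega=f\big(\pi(\omega_1)/d,\dots,\pi(\omega_m)/d\big),\qquad \omega\in[d]^m,$$
for an unknown permutation $\pi$ and an unknown $f$ in the unit $\alpha$-Hölder ball on $[0,1]^m$. The case $\alpha=1$ is the Lipschitz class. Put
$$N=d^m,\qquad s=\lfloor m/2\rfloor,\qquad \rho=d^{-\frac{2\alpha s}{s+2\alpha}},\qquad \mathcal R(\Theta,\hat\Theta)=\frac1N\|\hat\Theta-\Theta\|_F^2 .$$
For $\alpha=1$, $\rho$ is the rate that Lee [1] obtains by thresholding the singular values of the square unfolding. It equals $d^{-2m/(m+4)}$ for even $m$ and $d^{-2(m-1)/(m+3)}$ for odd $m$. We ask whether another way of turning the tensor into a matrix gives a better rate.

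A *matricization* is any linear map $L$ from tensors to real $n_1\times n_2$ matrices. It is *isometric* if it preserves the Frobenius norm, and it is a *reshaping* if in addition $n_1n_2=N$. Thus a reshaping may apply any orthogonal transform to the $N$ entries and arrange the results in any way. We write $F_\eta$ for the map that applies a function $\eta$ to the singular values of a matrix.

**Theorem 1 (Optimality of the square spectral rate).** Fix $m\ge2$ and $\alpha>0$. There are constants $c>0$ and $d_0$, depending only on $(m,\alpha)$, such that the following bounds on $\mathcal R^*=\sup_{\Theta\in\mathcal P}\mathbb E\,\mathcal R(\Theta,\hat\Theta)$ hold for $d\ge d_0$. All matricizations, weights and functions below are non-random.

**(a) Any reshaping and any equivariant rule.** Let $L$ be a reshaping. Let $F$ be measurable, with $F(O_1YO_2)=O_1F(Y)O_2$ for all orthogonal $O_1,O_2$. Then $\hat\Theta=L^{-1}F(L\mathcal Y)$ has $\mathcal R^*\ge c\rho$.

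**(b) Averages.** Let $L_1,L_2,\dots$ be any finite number of reshapings, and let $(p_l)$ be a probability vector. Let each $\eta_l$ be nondecreasing, with $0\le\eta_l(t)\le t$. Then $\hat\Theta=\sum_lp_lL_l^{-1}F_{\eta_l}(L_l\mathcal Y)$ has $\mathcal R^*\ge c\rho$.

**(c) Nuclear norm penalties.** Let $L$ be an injective matricization of any size and scale. Then
$$\hat\Theta=\arg\min_{\mathcal X}\ \tfrac12\|\mathcal Y-\mathcal X\|_F^2+\|L\mathcal X\|_*\qquad\text{has}\qquad \mathcal R^*\ge c\,\kappa^{-6}\rho .$$
Here $\kappa=\ell\,(\mathbb E\|\mathcal E\|_\circ^2/N)^{1/2}\geq1$, where $\ell=\max_{\|\mathcal X\|_F=1}\|L\mathcal X\|_*$ and $\|\cdot\|_\circ$ is the dual norm of the penalty. Every positive linear combination of nuclear norms of reshapings is such a penalty, with $\kappa\le3$.

**(d) Redundant matricizations.** Let $L$ be isometric and of any size. Let $\nu^2=\mathbb E\|L\mathcal E\|_{\rm sp}^2$ and $\gamma\in(0,1]$, and suppose $0\le\eta(t)\le t\,\mathbb 1\{t\ge(1+\gamma)\nu\}$. Then $\hat\Theta=L^*F_\eta(L\mathcal Y)$ has $\mathcal R^*\ge c\,\gamma^5\rho$.

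The square unfolding attains the rate $\rho$ in each of the four classes (Section 3). In particular, the loss at odd orders persists even if a mode is split to make the matrix exactly square. Parts (a)–(c) put no condition on the threshold or tuning parameter. Part (b) does not follow from (a), because averaging could reduce the variance. Its proof shows that every reshaping that retains the signal also retains noise from one common subspace.

The closest earlier result is algebraic. Efremenko, Garg, Oliveira and Wigderson [2] prove that the rank of a linear matricization cannot certify tensor rank above $2^md^{s}$. Their idea is that either the row space or the column space depends on at most $s$ modes. Lemma 4 below is an approximate version of that idea, as estimation requires. For noiseless recovery, Mu et al. [3] introduce the square norm, and [3, 4] give lower bounds for sums and maxima of given norms.

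For smooth signals, Xu [5] proves the upper bound for matrices, and Luo and Gao [6] give low-degree lower bounds for matrices. Lee and Wang [7] give a conditional lower bound with exponent $m/2$ for analytic latent variable tensors. Theorem 1 is unconditional, but it does not concern all polynomial-time estimators. For example, it does not cover the successive data-dependent projections of [7].

*Proof.* Implicit constants depend only on $(m,\alpha)$. Write
$$\tau^2=\rho N,\qquad r^2=N\mathcal R^*,$$
and assume $r<\infty$. Let $\|\cdot\|_p$ denote the Schatten norm. On random matrices we use the norm
$$v(Z)=\max\big(\|\mathbb EZZ^T\|_{\rm sp},\ \|\mathbb EZ^TZ\|_{\rm sp}\big)^{1/2}.$$
Lemmas 1, 3 and 4 provide a random tensor $\Theta_0$ and a random positive semidefinite operator $\Gamma$ on tensors. They are independent of $\mathcal E$, do not depend on the estimator, and have the following properties.

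* **(P1)** We have $\beta\Theta_0\in\mathcal P$ for $|\beta|\le1$, $\|\Theta_0\|_F\le\tau$, and $\mathbb E\|\Theta_0\|_F^2\gtrsim\tau^2$. Also $\|\Gamma\|_{\rm sp}\lesssim1$ and $\|\Gamma\|_F\lesssim\tau$.

* **(P2)** Let $B$ be a matricization with $v(B\mathcal E)\le1$. Then $\mathbb E\|B\Theta_0\|_4^4\lesssim\rho\,\mathbb E\|B\mathcal E\|_F^2$. For every $t>0$ there is a decomposition $B\Theta_0=H+H'$, independent of $\mathcal E$, with
$$\|H\|_{\rm sp}\le t,\qquad v(H)\le\sqrt\rho,\qquad v(H')\lesssim\sqrt\rho/t .$$

* **(P3)** Let $L$ be isometric and $M=L\Theta_0$. Select any set of singular triples of $M$, measurably in $\Theta_0$. Let $Q_1,Q_2$ project onto the selected left and right singular vectors, and put $\mathcal Q(H)=Q_1H+HQ_2$. Then for every $\varepsilon>0$,
$$\underbrace{\mathbb E\|Q_1M\|_F^2}_{\text{retained signal}}\le\varepsilon\tau^2+C_\varepsilon\underbrace{\mathbb E\operatorname{tr}(\Gamma L^*\mathcal QL)}_{\text{retained noise, weighted by }\Gamma}.$$

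**Part (a).** Assume $n_1\le n_2$. Fix $\Theta_0$ and choose bases in which $M=L\Theta_0$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_{n_1}\ge0$. The matrix $G=L\mathcal E$ is standard Gaussian.

The mean $\bar F(M)=\mathbb E_GF(M+G)$ is smooth and equivariant. Its derivative at $M$ is $D(H)=\mathbb E_G[F(M+G)\langle G,H\rangle]$, so Bessel's inequality gives
$$\mathbb E_G\|F(M+G)-M\|_F^2\ \ge\ \underbrace{\|\bar F(M)-M\|_F^2}_{\text{bias}}+\underbrace{\|D\|_F^2}_{\le\text{ variance}}. \tag{1}$$

Equivariance under sign changes shows that $\bar F(M)$ is diagonal, say with entries $\mu_i$. Let $E_{ij}$ be the matrix units, and set $\lambda_j=\mu_j=0$ and $E_{ji}=0$ for $j>n_1$. Differentiate the equivariance relation along right and left rotations in the $(i,j)$ plane. For $i\le n_1$ and $i<j\le n_2$, this gives
$$D(\lambda_iE_{ij}-\lambda_jE_{ji})=\mu_iE_{ij}-\mu_jE_{ji},\qquad D(\lambda_jE_{ij}-\lambda_iE_{ji})=\mu_jE_{ij}-\mu_iE_{ji}. \tag{2}$$
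The arguments in the first identity are orthogonal for different pairs $(i,j)$. Hence (1) is at least
$$\sum_{i:\lambda_i>0}\Big[(\mu_i-\lambda_i)^2+(n_2-i)\frac{\mu_i^2}{2\lambda_i^2}\Big]\ \ge\ \sum_{i\le n_2/2}\min\Big(\frac{\lambda_i^2}4,\frac{n_2}{16}\Big)\ \ge\ \frac1{48}\sum_i\min(\lambda_i^2,n_2).$$
The first inequality separates the cases $\mu_i<\lambda_i/2$ and $\mu_i\ge\lambda_i/2$.

Apply (P3) to $I=\{i:\lambda_i^2>n_2\}$. Since $\operatorname{tr}\mathcal Q\le2n_2|I|$ and $\|\Gamma\|_{\rm sp}\lesssim1$,
$$\mathbb E\|M\|_F^2\le\varepsilon\tau^2+C_\varepsilon\,\mathbb E\sum_i\min(\lambda_i^2,n_2)\le\varepsilon\tau^2+48C_\varepsilon r^2 .$$
By (P1), a small constant $\varepsilon$ gives $r\gtrsim\tau$.

**Part (b).** For one pair $(L,\eta)$ we bound $\langle\bar F(M),M\rangle=\sum_i\mu_i\lambda_i$ by an expression that is affine in $D$. We then average over the pairs.

The function $\Psi(Y)=\sum_i\int_0^{\lambda_i(Y)}\eta$ is convex, and its gradient is $F_\eta$ almost everywhere. So $\bar\Psi(M)=\mathbb E_G\Psi(M+G)$ is smooth, convex and orthogonally invariant, with gradient $\bar F$. It follows that $D\succeq0$, that $\mu_1\ge\mu_2\ge\dots\ge0$, and that $\mu_i=\mu_j$ whenever $\lambda_i=\lambda_j$. We claim also that
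$$\|\mu\|_2\le2\|M\|_F\le2\tau. \tag{3}$$

To see this we use the FKG argument of Perlman and Olkin [8]. The ordered singular values of $G$ have a log-supermodular density, proportional to $\prod_{i<j}(t_i^2-t_j^2)_+\prod_it_i^{n_2-n_1}e^{-t_i^2/2}$. For any matrix $A$, the singular values of $A+G$ have likelihood ratio proportional to $\mathbb E\exp\langle A,O_1\operatorname{diag}(t)O_2\rangle$, with $O_1,O_2$ Haar distributed. This ratio is even and convex in each $t_i$, hence nondecreasing for $t_i\ge0$.

The function $\frac12\|Y\|_F^2-\Psi(Y)$ is also nondecreasing in the singular values, because $\eta(t)\le t$. By the FKG inequality, nondecreasing functions are nonnegatively correlated under a log-supermodular density. Therefore $\bar\Psi(A)-\bar\Psi(0)\le\frac12\|A\|_F^2$. Since $\bar\Psi$ is convex and is minimized at $0$,
$$\langle\bar F(M),H\rangle\le\bar\Psi(M+H)-\bar\Psi(M)\le\tfrac12\|M+H\|_F^2 .$$
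Maximizing over $\|H\|_F=\|M\|_F$ proves (3).

Fix constants $\varepsilon,\zeta\in(0,1)$, and put $q'=\lceil\zeta\tau\rceil$ and $q=\lfloor\varepsilon^2q'\rfloor$. For large $d$ we have $q'\le2\zeta\tau$ and $q+1\le\sqrt N/2\le n_2/2$. Define
$$I=\{i\le q:\ \mu_i\ge\varepsilon\lambda_i,\ \ \mu_i\ge4\tau/\sqrt{q'}\}.$$
We split $\sum_i\mu_i\lambda_i$ into three parts.

*Indices $i\le q$ outside $I$.* They contribute at most $\varepsilon\tau^2+4\tau^2\sqrt{q/q'}\le5\varepsilon\tau^2$.

*Indices $i>q$.* By (2), $E_{ij}\mp E_{ji}$ is an eigenvector of $D$ with eigenvalue $(\mu_i\pm\mu_j)/(\lambda_i\pm\lambda_j)$, whenever the denominator is nonzero. For $q<i<j$ and $\lambda_i>0$,
$$\frac{\mu_i+\mu_j}{\lambda_i+\lambda_j}\ge\frac{\mu_i\lambda_i+\mu_j\lambda_j}{4\lambda_{q+1}^2}.$$
Sum over these pairs, and use $D\succeq0$ and $\lambda_{q+1}^2\le\tau^2/(q+1)$. This gives
$$\sum_{i>q}\mu_i\lambda_i\le\frac{4\lambda_{q+1}^2\operatorname{tr}D}{n_2-q-1}\le\frac{8\tau\operatorname{tr}D}{\varepsilon^2\zeta\sqrt N}.$$

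*Indices in $I$.* Let $Q_1$ and $\mathcal Q$ correspond to $I$. By (3), these indices contribute at most $2\tau\|Q_1M\|_F\le\varepsilon\tau^2+\varepsilon^{-1}\|Q_1M\|_F^2$.

If $i\in I$ and $j>q'$, then (3) gives $\mu_j\le2\tau/\sqrt{q'}\le\mu_i/2$. Both eigenvalues attached to $(i,j)$ are then at least $\mu_i/(2\lambda_i)\ge\varepsilon/2$. Consequently
$$\mathcal Q\preceq\frac2\varepsilon D+2\Pi,$$
where $\Pi$ projects onto the entries in $[q']\times[q']$. Note that $\operatorname{tr}\Pi\le4\zeta^2\tau^2$.

Apply (P3) with $\varepsilon^2$ in place of $\varepsilon$, and add the three parts:
$$\mathbb E\langle\bar F(M),M\rangle\le(7\varepsilon+C_\varepsilon\zeta^2)\tau^2+C_\varepsilon\,\mathbb E\operatorname{tr}(\Gamma L^*DL)+\frac{8\tau\,\mathbb E\operatorname{tr}D}{\varepsilon^2\zeta\sqrt N}. \tag{4}$$

Now average (4) with the weights $p_l$. The operator $\mathcal D=\sum_lp_lL_l^*D_lL_l$ is the derivative at $\Theta_0$ of the mean of $\hat\Theta$. So $\|\mathcal D\|_F\le r$, by the argument for (1). Hence $\operatorname{tr}(\Gamma\mathcal D)\lesssim\tau r$ and $\operatorname{tr}\mathcal D\le\sqrt N r$, and
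$$\mathbb E\|\Theta_0\|_F^2-\tau r\le\mathbb E\langle\hat\Theta,\Theta_0\rangle\le(7\varepsilon+C_\varepsilon\zeta^2)\tau^2+C_{\varepsilon,\zeta}\,\tau r .$$
Choosing first $\varepsilon$ and then $\zeta$ small gives $r\gtrsim\tau$.

**Part (c).** The dual unit ball is $K=\{L^*W:\|W\|_{\rm sp}\le1\}$, and $\hat\Theta=\mathcal Y-\operatorname{Proj}_K\mathcal Y$. Since $K$ lies in the Frobenius ball of radius $\ell$, the risk at $\Theta=0$ gives $r\ge\sqrt N-\ell$. So we may assume $\ell\ge\sqrt N/2$.

The noncommutative little Grothendieck inequality [9] states that a bounded linear map $u$ from a $C^*$-algebra to a Hilbert space satisfies $\sum\|ux_i\|^2\le\|u\|^2(\|\sum x_i^*x_i\|+\|\sum x_ix_i^*\|)$. Apply it to the complexification of $L^*$, viewing rectangular matrices as corners of square ones. For every random matrix $Z$ we get
$$\mathbb E\|L^*Z\|_F^2\lesssim\ell^2v(Z)^2. \tag{5}$$

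Choose $U_0=U_0(\mathcal E)$ measurably with $L^*U_0=\mathcal E$ and $\|U_0\|_{\rm sp}=\|\mathcal E\|_\circ$. Put $a=\ell/(\kappa\sqrt N)$ and define $B\mathcal X=a\,\mathbb E[\langle\mathcal E,\mathcal X\rangle U_0]$. Then $L^*B=a\cdot\mathrm{id}$, and Bessel's inequality gives $v(B\mathcal E)\le a\,v(U_0)\le1$.

Let $\varepsilon\in(0,1)$, $\Theta=\varepsilon^2\Theta_0$ and $\delta=\varepsilon^2\sqrt\rho$. Property (P2) with $t=1/\varepsilon$ gives
$$B\Theta=H+H',\qquad\|H\|_{\rm sp}\le\varepsilon,\qquad v(H)\le\delta,\qquad v(H')\lesssim\varepsilon\delta .$$

Choose a contraction $U=U(\mathcal E)$ with $L^*U=\operatorname{Proj}_K\mathcal E$. We perturb $U$ by $\pm H$ and pull the results back into the unit ball. With $|A|=(A^2)^{1/2}$, set
$$S=|UH^T+HU^T|+HH^T,\qquad Z=I-(I+S)^{-1/2},\qquad W_\pm=(I-Z)(U\pm H).$$
Since $(U\pm H)(U\pm H)^T\preceq I+S$, both $W_\pm$ are contractions. Also $Z^2\preceq S^2$ and $\|Z\|_{\rm sp}\le3\varepsilon$.

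Conditionally on $\mathcal E$, the contraction $U$ is fixed, so $v(Z)\le v(S)\le3\delta$. It follows, conditionally and hence unconditionally, that
$$v(ZU)\le3\delta,\qquad v(ZH)\le3\varepsilon\delta,\qquad v(W_\pm-U)\le7\delta .$$
Since $W_+-W_-=2(B\Theta-H'-ZH)$, (P1) and (5) give
$$\mathbb E\langle\Theta,L^*(W_+-W_-)\rangle\ge\delta^2\ell\sqrt N\,(c_1/\kappa-C_1\varepsilon). \tag{6}$$
Take $\varepsilon$ to be a small constant multiple of $1/\kappa$, so that the last factor is at least $c_1/(2\kappa)$.

Let $\Delta_\pm$ and $\Delta_0$ be the estimation errors at the signals $\pm\Theta$ and $0$, under the same noise. Because $L^*W_\pm\in K$, the variational inequality for $\operatorname{Proj}_K(\mathcal E\pm\Theta)$ reads
$$\big\langle\pm\Theta+\Delta_\pm,\ L^*(W_\pm-U)+\Delta_\pm-\Delta_0\big\rangle\le0 .$$
Add the two inequalities and use (5). The left side of (6) is then at most a constant times $r\ell\delta+(\delta\sqrt N+r)r$. If $r\le\delta\sqrt N$, this is $\lesssim r\ell\delta$. In either case $r\gtrsim\delta\sqrt N/\kappa\asymp\kappa^{-3}\tau$.

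It remains to bound $\kappa$ for sums. One reshaping has $\ell=\sqrt{n_1}$ and $\mathbb E\|G\|_{\rm sp}^2\le5n_2$, so $\kappa\le\sqrt5$. Rescaling the penalty does not change $\kappa$.

A sum of penalties corresponds to a block-diagonal matricization. It has $\ell\le\sum_l\ell_l$, and its dual ball is the Minkowski sum of the dual balls. With $t_l=\ell_l/\sum_{l'}\ell_{l'}$, Cauchy–Schwarz gives
$$\|\mathcal E\|_\circ\le\Big(\sum_l\|\mathcal E\|_{\circ,l}^{-1}\Big)^{-1}\le\sum_lt_l^2\|\mathcal E\|_{\circ,l}.$$
Taking $L^2$ norms yields $\kappa\le\sum_lt_l\kappa_l\le\sqrt5$.

**Part (d).** By Markov's inequality, the event $\|L\mathcal E\|_{\rm sp}\le(1+\gamma/2)\nu$ has probability at least $\gamma/2$. Condition on this event, and take $\Theta=\beta\Theta_0$.

By Weyl's inequality, every singular value $\hat\lambda_i\ge(1+\gamma)\nu$ of $L\mathcal Y$ satisfies $\hat\lambda_i\le4\lambda_i(L\Theta)/\gamma$. Hence $\|\hat\Theta\|_F^2\le(4/\gamma)^4\nu^{-2}\|L\Theta\|_4^4$. By (P2) with $B=L/\nu$, the mean of the right side is $\lesssim\gamma^{-4}\beta^4\tau^2$.

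If $\beta$ is a small constant multiple of $\gamma^2$, this mean is at most $\frac14\mathbb E\|\Theta\|_F^2$. Therefore $r^2\ge\frac\gamma8\mathbb E\|\Theta\|_F^2\gtrsim\gamma^5\tau^2$. $\square$

## 2 Lemmas 1–4 and the proofs

Put
$$n=\lfloor d/(2m)\rfloor,\qquad k=\lceil d^{s/(s+2\alpha)}\rceil,\qquad h=n/k .$$
Then $k^{-2\alpha}\asymp\rho$, $h^s\le1/\rho$, and $h$ grows polynomially in $d$.

We compare $\Theta_0$ with a signed block tensor $T\in\mathbb R^{[n]^m}$, given by
$$T=(P_1\otimes\dots\otimes P_m)\,g .$$
The core $g\in\mathbb R^{[k]^m}$ is standard Gaussian. The rows of the matrices $P_j\in\mathbb R^{n\times k}$ are uniform on $\{\pm e_1,\dots,\pm e_k\}$, independent of each other and of $g$. The entries $T_\omega$ are orthonormal in $L^2$.

**Lemma 1 (Hard signal).** There are $\Theta_0$ and $\Gamma$ satisfying (P1), a linear isometry $\iota:\mathbb R^{[n]^m}\to\mathbb R^{[d]^m}$, and a $\sigma$-field $\mathcal G$ such that
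$$\Theta_0=\delta_0\,\iota\,\mathbb E[T\mid\mathcal G],\qquad\sqrt\rho\lesssim\delta_0\le\sqrt\rho. \tag{7}$$

*Proof.* For $j\in[m]$ and $i\in[n]$, let $t_{ji}=2n(j-1)+2i$ and $b_{ji}=(e_{t_{ji}}-e_{t_{ji}-1})/\sqrt2$. These vectors are orthonormal. Let $\iota e_\omega$ be $(m!)^{-1/2}$ times the sum of the tensor products of $b_{1\omega_1},\dots,b_{m\omega_m}$ in all $m!$ orders. Then $\iota$ is an isometry.

*The permutation.* Draw independent uniform labels $z_{ji}\in[k]$ and signs $\xi_{ji}$. Let $n_{ja}=\#\{i:z_{ji}=a\}$. Call mode $j$ *balanced* if $h/2\le n_{ja}\le2h$ for all $a$. By Chernoff's bound this has probability at least $1/2$ for large $d$.

Cut $[2mn]$ into consecutive intervals of $2n_{ja}$ integers, with midpoints $c_{ja}$. If $i$ is the $u$-th index with label $a$ in mode $j$, set
$$\pi(t_{ji})=c_{ja}+\xi_{ji}(u-\tfrac12),\qquad\pi(t_{ji}-1)=c_{ja}-\xi_{ji}(u-\tfrac12).$$
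Let $\pi$ fix the indices above $2mn$.

*The function.* Fix an odd $C^\infty$ function $\varphi$ supported in $(-1,1)$, with $0\le\varphi\le1$ on $[0,1]$ and $\varphi=1$ on $[\frac14,\frac34]$. For balanced $j$, put
$$\varphi_{ja}(x)=\varphi\Big(\frac{dx-c_{ja}}{n_{ja}}\Big),\qquad w_{ji}=\varphi\Big(\frac{u-1/2}{n_{ja}}\Big).$$
For unbalanced $j$, set both to zero. Define
$$f(x)=c_0\sqrt\rho\sum_{a\in[k]^m}\operatorname{sign}(g_a)\sum_{\varsigma\in\mathfrak S_m}\prod_{j=1}^m\varphi_{ja_j}(x_{\varsigma(j)}).$$

The summands have disjoint supports. So the derivatives of $f$ of order $p\le\lceil\alpha\rceil$ are $\lesssim c_0k^{p-\alpha}$. For $p=\lceil\alpha\rceil-1$, their increments are
$$\lesssim c_0k^{p-\alpha}\min(1,k|x-y|)\le c_0|x-y|^{\alpha-p}.$$
Thus $f$ lies in the unit Hölder ball when $c_0$ is a small constant. Let $\Theta_0$ be the tensor defined by $(f,\pi)$.

*The representation.* Let $S_j$ be the $n\times k$ matrix with entries $w_{ji}\xi_{ji}\mathbb 1\{z_{ji}=a\}$. Because $\varphi$ is odd,
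$$\Theta_0=c_0\sqrt{2^mm!\,\rho}\ \iota\,(S_1\otimes\dots\otimes S_m)\operatorname{sign}(g).$$
In a balanced mode, at least a third of the weights $w_{ji}$ equal $1$. This gives the bounds on $\Theta_0$ in (P1), after decreasing $c_0$ if needed.

Obtain $\xi'_{ji}$ by multiplying $\xi_{ji}$ by a sign that, given the labels, has mean $w_{ji}$ and is independent of everything else. The pairs $(z_{ji},\xi'_{ji})$ are still independent and uniform. So we may take $\xi'_{ji}e_{z_{ji}}$ as the $i$-th row of $P_j$.

Let $\mathcal G$ be generated by $z$, $\xi$ and $\operatorname{sign}(g)$. The factors of $T$ are independent given $\mathcal G$, and their conditional means are $S_j$ and $\mathbb E|g_a|\cdot\operatorname{sign}(g)$. This proves (7).

*The operator.* For $X\subset[m]$, let $\mathcal F_X$ be generated by the variables $z_{ji},\xi_{ji},\xi'_{ji}$ with $j\in X$. Viewing tensors as vectors, define
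$$\Gamma=\sum_{|X|\le s}\mathbb E[\Theta_0\Theta_0^T\mid\mathcal F_X]. \tag{8}$$
We have $\|S_j\|_{\rm sp}^2\le2h$ and $\mathbb ES_jS_j^T\preceq I$. Hence each summand has spectral norm at most $\rho(2h)^s\le2^s$. Its trace is at most $\tau^2$. The bounds on $\Gamma$ follow. $\square$

For matrices $B=(B_\omega)_{\omega\in[n]^m}$ of a common size and a set $X\subset[m]$, let $B_X$ be the block matrix whose $(\omega_X,\omega_{X^c})$ block is $B_\omega$. Put
$$b(B)=\max_{X\subset[m]}\ k^{-\frac12\min(|X|,\,m-|X|)}\|B_X\|_{\rm sp}.$$
Controlling a matrix chaos by such block matrices goes back to Haagerup and Pisier [10]. The factorization below follows the method of Buchholz [11].

**Lemma 2 (Fourth moment).** Let $Z=\sum_\omega T_\omega B_\omega$. Then, with $C$ depending only on $m$,
$$\mathbb E(ZZ^T)^2\preceq C\,b(B)^2\,\mathbb EZZ^T,\qquad\mathbb E(Z^TZ)^2\preceq C\,b(B)^2\,\mathbb EZ^TZ,\qquad b(B)\le h^{s/2}v(Z).$$

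*Proof.* The matrix $B_X$ has $n^{|X|}$ block rows and $n^{m-|X|}$ block columns, each of norm at most $v(Z)$. So $\|B_X\|_{\rm sp}^2\le n^{\min(|X|,m-|X|)}v(Z)^2$, which proves the last claim.

For the other claims, replace $B_\omega$ by $\begin{pmatrix}0&B_\omega\\B_\omega^T&0\end{pmatrix}$. This does not change $b(B)$, so we may assume that the $B_\omega$ are symmetric.

For a partition $\sigma$ of $\{1,2,3,4\}$, let $\delta_\sigma$ indicate that $(i_1,\dots,i_4)$ is constant on its blocks. Direct calculation gives
$$\mathbb E\big[(P_jP_j^T)_{i_1i_2}(P_jP_j^T)_{i_3i_4}\big]=\delta_{12|34}+k^{-1}\big(\delta_{13|24}+\delta_{14|23}-2\delta_{1234}\big).$$
Apply Wick's formula to $g$. Then $\mathbb EZ^4$ becomes a linear combination of $3\cdot4^m$ sums
$$\Sigma=\sum_{\omega^1,\dots,\omega^4}\ \prod_{j=1}^m\delta_{\sigma_j}(\omega_j^1,\dots,\omega_j^4)\ B_{\omega^1}B_{\omega^2}B_{\omega^3}B_{\omega^4}.$$
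Each sum is indexed by a pairing $\sigma_0$ for the core and by partitions $\sigma_1,\dots,\sigma_m$ without singletons. Its coefficient has modulus at most $(2/k)^x$, where $x=\#\{j:\sigma_j\ne\sigma_0\}$.

Attach a copy of $\mathbb R^n$ to each block of $\sigma_j$. On the copy whose block contains $t$, let $R_{jt}(i)$ act as $e_i^T$ if $t$ is first in that block, as $e_i$ if $t$ is last, and as $e_ie_i^T$ otherwise. Let it act as the identity on the copy of any other block that starts before $t$ and ends after $t$. Then $R_{j1}(i_1)\cdots R_{j4}(i_4)=\delta_{\sigma_j}$, and so
$$\Sigma=A_1A_2A_3A_4,\qquad A_t=\sum_\omega\Big(\bigotimes_jR_{jt}(\omega_j)\Big)\otimes B_\omega .$$

The map $e_ie_i^T$ is $e_i\otimes I$ followed by a contraction that does not depend on $i$. Hence $\|A_t\|_{\rm sp}\le\|B_X\|_{\rm sp}$, where $X$ is the set of modes in which $t$ is not first in its block. The $m-x$ modes with $\sigma_j=\sigma_0$ lie all inside $X$ or all outside it. Thus $\|A_t\|_{\rm sp}\le k^{x/2}b(B)$.

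Finally, $A_1$ is the block row and $A_4$ the block column of all the $B_\omega$. For every vector $y$, therefore,
$$|y^T\Sigma y|\le k^x\,b(B)^2\,y^T\Big(\sum_\omega B_\omega^2\Big)y .$$
The factor $k^x$ cancels against the coefficient. $\square$

The next lemma uses the truncation method of Haagerup and Musat [12].

**Lemma 3 (Truncation).** Property (P2) holds.

*Proof.* Let $Z=\delta_0B\iota T$, so that $B\Theta_0=\mathbb E[Z\mid\mathcal G]$. Since $\iota$ is an isometry, $v(Z)\le\sqrt\rho$ and $\mathbb E\|Z\|_F^2\le\rho\,\mathbb E\|B\mathcal E\|_F^2$.

As $h^s\rho\le1$, Lemma 2 gives $\mathbb E(ZZ^T)^2\preceq C\,\mathbb EZZ^T$, and likewise for $Z^T$. Taking traces and using Jensen's inequality proves the first claim.

Split the singular value decomposition of $Z$ at level $t$, as $Z=Z_\le+Z_>$. Then $v(Z_\le)\le\sqrt\rho$. Also $Z_>Z_>^T\preceq t^{-2}(ZZ^T)^2$, and likewise for the transpose, so $v(Z_>)\lesssim\sqrt\rho/t$.

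Take $H=\mathbb E[Z_\le\mid\mathcal G]$ and $H'=\mathbb E[Z_>\mid\mathcal G]$. Conditional expectation does not increase $v$ and preserves the bound $t$ on the spectral norm. $\square$

**Lemma 4 (Retained signal forces retained noise).** Property (P3) holds.

*Proof.* We first remove the singular directions that can be predicted from at most $s$ modes. We then show that the remainder is almost uncorrelated with $M$. Throughout, $X$ ranges over sets with $|X|\le s$.

Let $\Omega=\mathbb E\operatorname{tr}(\Gamma L^*\mathcal QL)$ and fix $\theta\in(0,1)$. For $e=1,2$, let $\Pi_{eX}$ be the spectral projection of $\mathbb E[Q_e\mid\mathcal F_X]$ onto eigenvalues above $\theta^2$. It depends only on the $z_{ji},\xi_{ji}$ with $j\in X$, so it is $\mathcal G$-measurable. By (8),
$$\begin{aligned}\Omega&=\sum_X\mathbb E\Big[\operatorname{tr}\big(\mathbb E[Q_1\mid\mathcal F_X]MM^T\big)+\operatorname{tr}\big(\mathbb E[Q_2\mid\mathcal F_X]M^TM\big)\Big]\\&\ge\theta^2\sum_X\mathbb E\big[\|\Pi_{1X}M\|_F^2+\|M\Pi_{2X}\|_F^2\big].\end{aligned} \tag{9}$$

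Let $K_e=Q_e(\sum_X\Pi_{eX})Q_e$. Let $Q'_e$ project onto the eigenvectors of $K_e$ that lie in the range of $Q_e$ and have eigenvalue at most $\theta^2$. Put $W=Q_1'MQ_2'$. We have $Q_e-Q_e'\preceq\theta^{-2}K_e$ and $Q_1M=MQ_2=Q_1MQ_2$. So (9) gives
$$\mathbb E\|Q_1M-W\|_F^2\le2\theta^{-4}\Omega. \tag{10}$$

With $\Pi=\Pi_{eX}$, we also have
$$Q_e'\preceq2\Pi Q_e'\Pi+2\Pi^\perp Q_e'\Pi^\perp\preceq2\theta^2\Pi+2\Pi^\perp Q_e\Pi^\perp .$$
Therefore
$$\mathbb E[Q_e'\mid\mathcal F_X]\preceq2\theta^2I. \tag{11}$$

For $l\in\mathbb Z$, let $W_l$ be the part of $W$ with singular values in $(2^{l-1},2^l]$. Put
$$y_l^2=\mathbb E\|W_l\|_F^2,\qquad B^l_\omega=\mathbb E[T_\omega W_l],\qquad Z_l=\sum_\omega T_\omega B^l_\omega .$$
Thus $Z_l$ is the orthogonal projection of $W_l$ onto linear functions of $T$. In particular, $\mathbb E\|Z_l\|_F^2\le y_l^2$.

We claim that $b(B^l)\le\sqrt2\,\theta2^l$. Write $\omega=(x,x')$ according to $(X,X^c)$. Then
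$$T_{xx'}=\sum_{a\in[k]^X}P_{xa}V_{ax'},\qquad P=\bigotimes_{j\in X}P_j,$$
where $V$ is $g$ multiplied by the remaining factors. For fixed $a$, each of the families $(k^{|X|/2}P_{xa})_x$ and $(V_{ax'})_{x'}$ is orthonormal in $L^2$.

Take unit block vectors $u=(u_x)$ and $u'=(u'_{x'})$. Set $u^a=\sum_xP_{xa}u_x$ and $u'^a=\sum_{x'}V_{ax'}u'_{x'}$. The vector $u^a$ is $\mathcal F_X$-measurable, and $W_lW_l^T\preceq4^lQ_1'$. By Cauchy–Schwarz and (11),
$$|u^TB^l_Xu'|=\Big|\sum_a\mathbb E\,(u^a)^TW_lu'^a\Big|\le\sum_a\big(\mathbb E\|W_l^Tu^a\|^2\big)^{1/2}\le\sqrt2\,\theta2^lk^{|X|/2}.$$
The same argument for $W_l^T$ bounds $B^l_{X^c}$. Every subset of $[m]$ or its complement has size at most $s$, so the claim follows.

Lemma 2 now gives $\mathbb E\|Z_l\|_4^4\lesssim\theta^24^ly_l^2$. By the definition of $W_{l'}$, we have $\mathbb E\|W_{l'}\|_{4/3}^{4/3}\lesssim2^{-2l'/3}y_{l'}^2$. For $l\le l'$, Hölder's inequality yields
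$$|\mathbb E\langle Z_l,Z_{l'}\rangle|=|\mathbb E\langle Z_l,W_{l'}\rangle|\lesssim\theta^{1/2}\,2^{-(l'-l)/2}\,(y_l^2+y_{l'}^2).$$
Summing gives $\mathbb E\|\sum_lZ_l\|_F^2\lesssim\theta^{1/2}\mathbb E\|W\|_F^2\le\theta^{1/2}\tau^2$.

Since $W$ is $\mathcal G$-measurable, (7) gives
$$\mathbb E\langle M,W\rangle=\delta_0\,\mathbb E\langle L\iota T,W\rangle=\delta_0\,\mathbb E\Big\langle L\iota T,\sum_lZ_l\Big\rangle\lesssim\theta^{1/4}\tau^2 .$$
Together with (10), this shows
$$\mathbb E\|Q_1M\|_F^2=\mathbb E\langle M,Q_1M\rangle\le C\theta^{1/4}\tau^2+\tau(2\theta^{-4}\Omega)^{1/2}.$$
Choose $\theta$ with $C\theta^{1/4}\le\varepsilon/2$. The last term is at most $\varepsilon\tau^2/2+\varepsilon^{-1}\theta^{-4}\Omega$, which proves (P3). $\square$

## 3 Illustrative comparison of $\mathcal R$ vs. $m$

**The rate $\rho$ is attained.** Take a reshaping with $n_1\le n_2$, and apply hard thresholding at $3\sqrt{n_2}$. This is the level used in the proof in [1], although the statement there omits the factor $3$.

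Except with probability $e^{-n_2/8}$, the noise has spectral norm at most $2.5\sqrt{n_2}$. On that event, the oracle inequality of [5] (see also [1, (5)]) gives
$$\|\hat\Theta-\Theta\|_F^2\lesssim\min_q\Big(qn_2+\sum_{i>q}\lambda_i(L\Theta)^2\Big). \tag{12}$$
The exceptional event is negligible because $\|\hat\Theta\|_F\le\|\mathcal Y\|_F$. Soft thresholding also satisfies (12), since its squared distance from hard thresholding is at most $9n_2\,\#\{i:\lambda_i(L\Theta)\ge\sqrt{n_2}/2\}$.

For the square unfolding, replace $f$ by its Taylor polynomials in the first $s$ variables, on $k^s$ cubes. This gives a matrix of rank $\lesssim k^s$ with entrywise error $\lesssim k^{-\alpha}$. Hence $\mathcal R^*\lesssim(k/d)^s+k^{-2\alpha}\asymp\rho$. Hard thresholding belongs to classes (a), (b) and, with $\gamma=1/3$, (d). Soft thresholding belongs to class (c).

**The unknown permutation is essential.** Let $\alpha=1$ and $d=t^{m+2}$ for an integer $t$, and suppose that $\pi$ is known. Sort the indices and cut each mode into $t^m$ intervals of length $t^2$. Write each of the resulting $t^{m^2}$ cubes as one column of a matrix, as in the rearrangement of Van Loan and Pitsianis [13].

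The block-constant approximation of $\Theta$ then has rank at most one and entrywise error $\lesssim t^{-m}$. So (12) gives
$$\mathbb E\,\mathcal R\lesssim t^{-2m}=d^{-2m/(m+2)},$$
which is the MLE benchmark used in [1].

Thus every permutation has a reshaping that reaches the benchmark. Theorem 1 shows that no single reshaping improves on $\rho$ for all permutations at once. Neither averaging the $d!$ estimators just described nor adding their nuclear norms improves on it.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Best reshaping or average, unknown $\pi$ | 2/3 | 2/3 | 1 | 1 | 6/5 | 6/5 |
| MLE benchmark | 1 | 6/5 | 4/3 | 10/7 | 3/2 | 14/9 |
| Gap | 1/3 | 8/15 | 1/3 | 3/7 | 3/10 | 16/45 |

Table 1: Exponent $e$ in the rate $d^{-e}$ for Lipschitz signals. The first row is exact for the classes in Theorem 1(a) and (b).
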